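# CALMNESS AND THE ORDER OF EXACT PENALIZATION FOR ALMOST EVERY PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Burke, calmness is equivalent to exactness of the distance penalty. For almost every right-hand side, we extend this equivalence by an explicit criterion. We consider nonlinear programs in $n$ variables with $p$ equations, $1\le p\le n$, and finitely many inequalities. The objective and the inequality functions lie in one prescribed Hölder class, each equation has a class of its own, and all functions are locally Lipschitz. We determine all nondecreasing penalties that are exact, for all such data, at every local solution for almost every right-hand side. The linear penalty has this property if and only if at most one of the $p+1$ classes is below $C^{n-p,1}$. In the other cases either there is an optimal fractional order, which we compute, or no penalty that vanishes continuously at zero serves the whole class.

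**Key words.** calmness, exact penalization, lower-order penalties, Sard's theorem

**AMS subject classifications.** 90C30, 90C31, 49J52, 58C25

## 1. Introduction.

Burke [4, Thm. 1.1] proved that a constrained problem is calm at a point, in the sense of Clarke and Rockafellar, precisely when that point locally minimizes the objective plus a multiple of the constraint violation. His theorem does not tell us when either property holds. For inequality constraints, Clarke [5, §6.4] showed that calmness holds for almost every right-hand side. For general constraints Burke treated a dense set of right-hand sides, and he noted that this falls short of Clarke's conclusion. We give a necessary and sufficient condition for that conclusion when equations are present, and we find which penalties remain exact when the condition fails.

The problems under study are

$$(\mathcal P_u)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C+u,$$

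where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and, unless stated otherwise,

$$C=\{0\}^p\times\mathbb R_-^{m-p},\qquad 1\le p\le\min\{n,m\},\qquad d:=n-p+1.$$

Norms are Euclidean, and $B(x,\sigma)$ is a closed ball. "Null" and "almost every" refer to Lebesgue measure.

**DEFINITION 1.1.** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. The problem $\mathcal P_u$ is *$\omega$-calm* at a feasible point $\bar x$ if there are $\alpha\ge0$ and $\varepsilon>0$ such that

$$f(x)+\alpha\,\omega(|u'-u|)\ge f(\bar x)\quad\text{whenever } |x-\bar x|\le\varepsilon \text{ and } g(x)\in C+u'.$$

The gauge is *exact* for $\mathcal P_u$ at $\bar x$ if, for some $\alpha\ge0$, the point $\bar x$ is a local minimizer of

$$f(x)+\alpha\,\omega\big(\operatorname{dist}(g(x)\,|\,C+u)\big).$$

**DEFINITION 1.2.** Write a real number $s\ge1$ as $s=\kappa+\beta$, with $\kappa$ an integer and $0<\beta\le1$, and put $\mathrm{Lip}^s:=C^{\kappa,\beta}_{\rm loc}$. Let $r\ge1$ and $1\le s_1\le\dots\le s_p$. The data $(f,g)$ are of *type* $(r;s_1,\dots,s_p)$ if

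$$f,g_{p+1},\dots,g_m\in\mathrm{Lip}^r\qquad\text{and}\qquad g_i\in\mathrm{Lip}^{s_i}\quad(1\le i\le p).$$

When $p=1$ we set $s_2:=\infty$.

*Remark.* The class $\mathrm{Lip}^1$ consists of the locally Lipschitz functions, and $C^k\subset\mathrm{Lip}^k$. The classes decrease with $s$ and are stable under products and composition. For $s>1$ the inverse function theorem holds in $\mathrm{Lip}^s$.

Our main theorem involves the exponent

$$\theta:=\begin{cases}1&\text{if } s_1\ge d,\\ \min\{1,\,r/d\}&\text{if } s_1<d\le s_2,\\ \min\{r,s_1\}/d&\text{if } s_2<d.\end{cases}\tag{1.1}$$

**THEOREM 1.1.** *Fix $n,m,p$, a type $(r;s_1,\dots,s_p)$, and a gauge $\omega$. The following are equivalent.*

(a) *For all data of this type and almost every $u$, the problem $\mathcal P_u$ is $\omega$-calm at each of its local solutions.*

(b) *For all data of this type and almost every $u$, the gauge $\omega$ is exact at each local solution of $\mathcal P_u$.*

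(c) *$s_1+s_2\ge d+1$ and $\liminf_{t\downarrow0}\omega(t)/t^\theta>0$.*

*If* (c) *fails, there are data of this type for which exactness fails at a global solution of $\mathcal P_u$ for all $u$ in a set of positive measure. If $s_1+s_2<d+1$, the objective can be taken linear.*

The null set in (a) and (b) depends on the data, and $\alpha$ depends on $u$ and on the solution. For $\omega(t)=t$, the case of Burke's theorem, condition (c) simplifies.

**COROLLARY 1.2.** *Ordinary calmness holds at all local solutions, for all data of type $(r;s_1,\dots,s_p)$ and almost every $u$, if and only if at most one of the numbers $r,s_1,\dots,s_p$ is smaller than $n-p+1$.*

Thus one equation may be merely Lipschitz if the remaining functions are smooth enough. To illustrate the other cases, let $n=10$ and $p=2$, with all data in $\mathrm{Lip}^s$. The optimal order is $1$ for $s\ge9$ and $s/9$ for $5\le s<9$. For $s<5$ no gauge works.

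*Proof of* (a)$\iff$(b). This is Burke's argument. For each $x$, the least value of $|u'-u|$ subject to $g(x)\in C+u'$ is attained and equals $\operatorname{dist}(g(x)|C+u)$. Since $\omega$ is nondecreasing, the two properties in Definition 1.1 coincide. □

The new content of the theorem is the equivalence with (c). Burke's result has been extended to nonlinear perturbations by Uderzo [13], to general gauges by Dolgopolik [8, §2.4], whose term $\omega$-calm we use, and to global exactness in [8, §3] and [10, Thm. 3.2]. These extensions still characterize exactness by a calmness condition.

Hypotheses that can be read off the data have come from two other sources. The first is Sard's theorem, which gives a constraint qualification for almost every $u$, as in Spingarn and Rockafellar [12]. In the sharp form due to Bates (see [9]) it covers the first line of (1.1), which we do not claim as new. The second is the Łojasiewicz inequality, which gives some fractional order for analytic or subanalytic data; see Warga [14] and Dedieu [7].

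Both routes pass through an error bound for the feasible set. When $s_1<d$, error bounds with exponent above $1/d$ can fail on a set of right-hand sides of positive measure (see §5). The larger orders in (1.1) come from the smoothness of the objective, which an error bound does not use.

In §2 we estimate the depths of the wells of a maximum of smooth functions. This settles the case of one equation in §3. We prove (c)$\Rightarrow$(b) in §4 and construct the counterexamples in §5. Section 6 treats the value function and subanalytic sets $C$.

## 2. The wells of a maximum of smooth functions.

In this section $1\le s\le d$, and $F$ is the maximum of finitely many functions $f_i\in\mathrm{Lip}^s(\mathbb R^d)$. We fix $T$ such that $\{F\le T\}$ is bounded. Let $U(x,t)$ be the component of $\{F<t\}$ containing $x$, with $U(x,t)=\emptyset$ if $t\le F(x)$.

Order the points $x$ by the lexicographic order of $(F(x),x)$. For $t\le T$, the minimizers of $F$ on a component of $\{F<t\}$ form a nonempty compact set, so the component has a least point. We call such a point a *bottom*. For a bottom $x$ put

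$$t(x):=\sup\{t\le T: x\text{ is the least point of }U(x,t)\},\qquad \ell(x):=t(x)-F(x)>0.$$

Then $x$ is the least point of $U(x,t)$ whenever $F(x)<t\le t(x)$. The endpoint is included because $U(x,t(x))$, being path connected, is the union of the sets $U(x,t)$ with $t<t(x)$. Bottoms are local minimizers of $F$. Each occurs at a rational level $t$, so there are countably many.

**PROPOSITION 2.1.** *The sum of $\ell(x)^{d/s}$ over all bottoms is finite.*

The depths $\ell(x)$ are the bar lengths of persistent homology in degree zero. Bounds on the number of long bars are given in [6] and [3]. They go back to Yomdin's method of polynomial approximation [16], which we use in the first lemma. We need a summable estimate that applies to maxima, so we include a full proof.

Let $B_0$ be a closed ball containing all points within distance $2$ of $\{F\le T\}$. Constants in this section may depend on $d$, $s$, $T$, and the $f_i$. If $P$ is the Taylor polynomial of degree $\kappa$ of $f_i$ at $y\in B_0$, then for $z\in B_0$,

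$$|f_i(z)-P(z)|\le K|z-y|^s,\qquad |\nabla f_i(z)-\nabla P(z)|\le K|z-y|^{s-1},\tag{2.1}$$

where the second inequality requires $s>1$. For a bottom $x$ put $W(x):=U(x,F(x)+\ell(x)/4)$.

**LEMMA 2.2.** *Fix $\Lambda>0$. The number of bottoms $x$ with $\varepsilon\le\ell(x)<2\varepsilon$ for which $W(x)$ meets $B(w,\Lambda\varepsilon^{1/s})$ is bounded independently of $w$ and $\varepsilon$.*

*Proof.* The sets $U(x,F(x)+\varepsilon)$ with $\ell(x)\ge\varepsilon$ are pairwise disjoint. Indeed, if $x$ precedes $x'$ and their sets meet, then $x\in U(x',F(x')+\varepsilon)$, although $x'$ is the least point of that set.

We may assume $\varepsilon\le T-\min F$. By (2.1), the set $B(w,\Lambda\varepsilon^{1/s})\cap\{F\le T\}$ is covered by boundedly many closed balls $Q$ on each of which $|F-P|\le\varepsilon/4$. Here $P$ is the maximum of the Taylor polynomials of the $f_i$ at the center of $Q$.

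Let $M$ be the set of local minimizers of $P|_Q$. It belongs to a single semialgebraic family, parametrized by $Q$ and the coefficients of the polynomials. Hence the number of its components is uniformly bounded [2, §9.3]. A function on $Q$ has only countably many local minimum values, so $P$ is constant on each component of $M$.

Let $x$ be one of the bottoms to be counted, and let $y\in W(x)\cap Q$. Let $\Gamma$ be the component of $\{z\in Q:P(z)\le P(y)\}$ containing $y$. On $\Gamma$ we have $F\le F(y)+\varepsilon/2<F(x)+\varepsilon$, so $\Gamma\subset U(x,F(x)+\varepsilon)$. This sublevel set of $P$ is compact and has finitely many components. Therefore a minimizer of $P$ on $\Gamma$ lies in $M$, and its component in $M$ lies in $\Gamma$. Distinct bottoms $x$ thus give distinct components of $M$. □

Norms on the space of polynomials of degree at most $\kappa$ are equivalent. By the mean value theorem and scaling, there is therefore an $\eta\in(0,\frac12)$ with the following property. If every point of $B(y,\sigma)$ is at distance less than $2\eta\sigma$ from a set $Z$, then every such polynomial satisfies

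$$\sup_{B(y,\sigma)}|P|\le2\sup_{Z\cap B(y,2\sigma)}|P|.\tag{2.2}$$

If instead some $z\in B(y,\sigma)$ has $\operatorname{dist}(z|Z)\ge2\eta\sigma$, we say that $Z$ has a *hole* at $(y,\sigma)$.

**LEMMA 2.3.** *Let $s>1$, $F(y)\le T$, and $0<\sigma\le1$, and suppose that $Z$ has no hole at $(y,\sigma)$. Let $\varphi$ be one of the functions $f_i$ or $f_i-f_j$. Assume that $\varphi=0$ on $Z$, or that $|\nabla\varphi|\le K_0\sigma^{s-1}$ on $Z\cap B(y,2\sigma)$. Then*

$$|\nabla\varphi(z)|\le K(\sigma+|z-y|)^{s-1}\qquad(z\in B_0),$$

*where $K$ may depend on $K_0$ but not on $y$, $\sigma$, or $Z$.*

*Proof.* Let $P$ be the Taylor polynomial of $\varphi$ at $y$. In the first case, (2.1) and (2.2) give $|P|\le K\sigma^s$ on $B(y,\sigma)$, and hence $|\nabla P|\le K\sigma^{s-1}$ there. In the second case the latter bound follows by applying (2.2) to the partial derivatives of $P$. These have degree at most $\kappa-1\le s-1$, so

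$$|\nabla P(z)|\le K\sigma^{s-1}(1+|z-y|/\sigma)^{s-1}$$

for all $z$. Now use (2.1) again. □

*Proof of Proposition 2.1.* For a bottom $x$ let $\sigma=\sigma(x):=c\,\ell(x)^{1/s}$. The constant $c>0$ is small enough that $\sigma\le1$, and will be restricted further below. We show that $\sum_x\sigma(x)^d<\infty$.

An index $i$ is *active* at $z$ if $f_i(z)=F(z)$. Let $\mathcal Z$ be the finite family consisting of the sets $Z_{ij}:=\{f_i=f_j\}$ and the sets $Z_I$ of local minimizers of $F$ whose set of active indices is exactly $I$. Call $x$ *porous* if $s>1$ and some $Z\in\mathcal Z$ has a hole at $(y,\sigma(x))$ for some $y\in Z\cap W(x)$.

*Porous bottoms.* Choose such $Z$ and $y$, take $z$ as in the definition of a hole, and assign the ball $B(z,\eta\sigma)$ to $x$. Each point $w$ of this ball satisfies

$$\eta\sigma\le\operatorname{dist}(w|Z)\le|w-y|\le2\sigma.$$

For given $w$ and $Z$, this confines $\ell(x)$ to boundedly many dyadic ranges, and $W(x)$ meets $B(w,2\sigma)$. By Lemma 2.2 the assigned balls have bounded overlap. They lie in $B_0$, so the sum of $\sigma(x)^d$ over the porous bottoms is finite.

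*Other bottoms.* Let $x$ be a bottom that is not porous. Fix a unit vector $e$ and put $\gamma(\tau):=x+\tau e$. Let $\tau_*$ be the first $\tau>0$ with $F(\gamma(\tau))=F(x)+\ell(x)/4$, so that $\gamma([0,\tau_*))\subset W(x)$. We claim that

$$|(F\circ\gamma)'(\tau)|\le K(\sigma+\tau)^{s-1}\quad\text{for almost every }\tau\in(0,\tau_*),\tag{2.3}$$

with $K$ independent of $x$, $e$, and $c$. For $s=1$ this is the Lipschitz property, so assume $s>1$.

Let $I$ be the active set at $x$. Neither $Z_I$ nor any $Z_{ij}$ with $i,j\in I$ has a hole at $(x,\sigma)$. Lemma 2.3 gives $|\nabla f_i-\nabla f_j|\le K\sigma^{s-1}$ on $B(x,2\sigma)$ for $i,j\in I$. At each point of $Z_I$ some convex combination of the gradients $\nabla f_j$, $j\in I$, vanishes. Hence $|\nabla f_i|\le K\sigma^{s-1}$ on $Z_I\cap B(x,2\sigma)$ for $i\in I$. A second application of the lemma gives

$$|\nabla f_i(\gamma(\tau))|\le K(\sigma+\tau)^{s-1}\tag{2.4}$$

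for $i\in I$ and $0\le\tau<\tau_*$.

Suppose that an index $j$ first becomes active at $\tau_j\in(0,\tau_*)$. Some index $i$ is active along a sequence increasing to $\tau_j$, and so also at $\tau_j$. Then $\gamma(\tau_j)\in Z_{ij}\cap W(x)$, and Lemma 2.3 yields

$$|\nabla(f_j-f_i)(\gamma(\tau))|\le K(\sigma+\tau)^{s-1}\qquad(\tau_j\le\tau<\tau_*).$$

By induction in the order of first activation, (2.4) holds for each index from its first activation onward. The constant is enlarged at most once per index. Wherever $F\circ\gamma$ is differentiable, its derivative equals that of $f_i\circ\gamma$ for any active $i$. This proves (2.3).

Let $S$ be the compact set of $\tau\in[0,\tau_*]$ with $F(\gamma(\tau))=\max_{[0,\tau]}F\circ\gamma$. The Lipschitz function $F\circ\gamma$ maps $S$ onto an interval of length $\ell(x)/4$. Splitting the integral at $\tau=\sigma$ and using $s\le d$, we find

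$$\frac{\ell(x)}4\le K\int_S(\sigma+\tau)^{s-1}d\tau\le K_1\sigma^s+K_1\sigma^{s-d}\int_S\tau^{d-1}d\tau.$$

Choose $c$ with $K_1c^s\le1/8$. Then $\ell(x)/4\ge2K_1\sigma^s$, and hence $\int_S\tau^{d-1}d\tau\ge\sigma^d$.

The set $\gamma(S)$ lies in

$$R(x):=\{y: F(y)<t(x)\text{ and }y\in U(x,t)\text{ for all }t>F(y)\}.$$

This is a Borel set, since rational $t$ suffice in its definition. Integration over $e$ shows that its volume is at least a fixed multiple of $\sigma(x)^d$.

Finally, the sets $R(x)$ are pairwise disjoint. If $y\in R(x)\cap R(x')$, choose $t$ with $F(y)<t<\min\{t(x),t(x')\}$. Then $x$ and $x'$ are both least points of $U(y,t)$, so $x=x'$. Since every $R(x)$ lies in $B_0$, the remaining sum is finite. □

## 3. Calmness for one continuous equation.

In the next result all the smoothness is carried by the objective.

**PROPOSITION 3.1.** *Let $\Omega\subset\mathbb R^d$ be open and $1\le s\le d$. Let $F$ be a maximum of finitely many functions in $\mathrm{Lip}^s(\Omega)$, and let $h:\Omega\to\mathbb R$ be continuous. For almost every $v$, each local minimizer of $F$ on $\{h=v\}$ is a local minimizer of $F+\alpha|h-v|^{s/d}$ for some $\alpha$.*

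*Proof.* Fix a closed ball $B\subset\Omega$ with rational center and radius, and let $B'$ be the concentric ball of half the radius. Since there are countably many such balls, it suffices to treat the points $\bar x\in\operatorname{int}B'$ that minimize $F$ on $B\cap\{h=v\}$.

Put $T:=1+\max_BF$. Take $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $B$. Take a smooth $\chi\ge0$ that vanishes on $B'$ and exceeds $T+\sup|\zeta F|$ outside $B$. Then $\widetilde F:=\zeta F+\chi$ satisfies the hypotheses of §2, and

$$\widetilde F=F\text{ on }B',\qquad\widetilde F\ge F\text{ on }B,\qquad\{\widetilde F\le T\}\subset B.$$

We use the notation of §2 for $\widetilde F$ and put $q:=d/s\ge1$.

For a bottom $y$ and $\widetilde F(y)<t\le t(y)$, the set $h(U(y,t))$ is a bounded interval. Its endpoints $a_y(t)$ and $b_y(t)$ are monotone in $t$. Define a Borel measure on $\mathbb R$ by

$$\mu(J):=\sum_y\int_{\widetilde F(y)}^{t(y)}(t-\widetilde F(y))^{q-1}\big[\mathbf 1_J(a_y(t))+\mathbf 1_J(b_y(t))\big]\,dt.$$

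Its total mass is $(2/q)\sum_y\ell(y)^q$, which is finite by Proposition 2.1. By the differentiation theorem for measures, almost every $v$ admits a constant $K_v$ with

$$\mu([v-\delta,v+\delta])\le K_v\delta\qquad\text{for all }\delta>0.\tag{3.1}$$

Fix such a $v$ and a corresponding $\bar x$. Let $x\in B'$ satisfy $F(x)<F(\bar x)$, and put $\delta:=|h(x)-v|>0$. For $F(x)<t<F(\bar x)$, the set $U(x,t)$ lies in $B$, and $F<F(\bar x)$ on it. The interval $h(U(x,t))$ therefore contains $h(x)$ and omits $v$. Hence one of its endpoints lies in $[v-\delta,v+\delta]$.

The least point $y$ of $U(x,t)$ satisfies $\widetilde F(y)\le F(x)<t\le t(y)$. Interchanging the sum and the integral in the definition of $\mu$, we obtain

$$\mu([v-\delta,v+\delta])\ge\int_{F(x)}^{F(\bar x)}(t-F(x))^{q-1}dt=\frac{(F(\bar x)-F(x))^q}{q}.$$

With (3.1), this gives $F(\bar x)\le F(x)+(qK_v)^{1/q}|h(x)-v|^{1/q}$ for all $x\in B'$. □

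## 4. Condition (c) is sufficient.

Consider continuous data on an open set, and fix an order $\theta>0$. Call $u$ *exceptional* if $t^\theta$ fails to be exact at some local solution of $\mathcal P_u$.

The exceptional set is Lebesgue measurable. Indeed, for positive integers $k$ and $\alpha$, consider the pairs $(\bar x,u)$ for which some $x\in B(\bar x,1/k)$ is feasible with $f(x)<f(\bar x)$. Consider also those for which some $x\in B(\bar x,1/k)$ satisfies $f(x)+\alpha\operatorname{dist}(g(x)|C+u)^\theta<f(\bar x)$. Both sets of pairs are projections of $\sigma$-compact sets and so are $\sigma$-compact. The exceptional set is therefore the projection of a Borel set, hence analytic and measurable. This permits the use of Fubini's theorem below.

We need two known results of Sard type. In both, $s>1$, $\Omega\subset\mathbb R^N$ is open, and $\mathcal H^\mu$ is Hausdorff measure.

**(S1)** *Let $G\in\mathrm{Lip}^s(\Omega,\mathbb R^k)$ and $1\le j\le k\le N$, and put $\mu:=N-k+j-sj$. For almost every $y\in\mathbb R^k$, the set $\{G=y,\ \operatorname{rank}DG\le k-j\}$ is $\mathcal H^\mu$-null if $\mu>0$ and empty if $\mu\le0$.*

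This is a case of the theorem of Ferone, Korobkov, and Roviello [9, Thm. 1.1], localized by cutoff functions. Their theorem contains earlier results of Dubovitskiĭ, Federer, Bates, and Moreira.

**(S2)** *A function $a\in\mathrm{Lip}^s(\Omega)$ maps each $\mathcal H^s$-null subset of $\{\nabla a=0\}$ to a null set.*

This follows from Yomdin's estimate ([16]; see [9, Thm. 2.3]). For a polynomial $P$ and a cube $Q$ of side $\rho$, the set $P(Q\cap\{|\nabla P|\le\varepsilon\})$ is covered by intervals of radius $\varepsilon\rho$ whose number depends only on $N$ and $\deg P$. Apply this to a Taylor polynomial of $a$ with $\varepsilon=K\rho^{s-1}$. It shows that $a(Q\cap\{\nabla a=0\})$ has measure $O(\rho^s)$, locally uniformly, and (S2) follows by covering.

In the next two statements $\Omega\subset\mathbb R^n$ is open, $h=(h_1,\dots,h_p)$ with $h_i\in\mathrm{Lip}^{s_i}(\Omega)$, and $s_1+s_2\ge d+1$.

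**LEMMA 4.1.** *Let $p\ge2$ and $s_1<d$, and put $\hat h:=(h_2,\dots,h_p)$. For almost every $v\in\mathbb R^p$, the following holds at all points of $h^{-1}(v)$:*

(i) *if $s_2\ge d$, then $\operatorname{rank}D\hat h=p-1$;*

(ii) *if $s_2<d$, in which case $s_1>1$, then $\operatorname{rank}Dh\ge p-1$.*

*Proof.* We show that the points violating the conclusion have null image under $h$. All the images involved are $\sigma$-compact, so Fubini's theorem applies.

(i) Here $d\ge2$. Apply (S1) to $\hat h$ with $j=1$ and $s=d$, so that $\mu=1$. On almost every fiber of $\hat h$, the critical points of $\hat h$ form an $\mathcal H^1$-null set. The locally Lipschitz function $h_1$ maps this set to a null set.

(ii) First consider the points with $\operatorname{rank}D\hat h\le p-3$, which requires $p\ge3$. Apply (S1) to $\hat h$ with $j=2$ and $s=s_2$. Then $\mu=d+2-2s_2\le1$, and the argument of (i) applies.

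Near any other point with $\operatorname{rank}Dh\le p-2$, some $p-2$ components of $\hat h$ serve as the coordinates $y$ of a $\mathrm{Lip}^{s_2}$ chart $(y,z)$, where $z\in\mathbb R^{d+1}$. Countably many charts suffice. Let $a$ denote $h_1$, and $b$ the remaining component of $\hat h$, in such a chart. The condition $\operatorname{rank}Dh\le p-2$ becomes $\nabla_za=\nabla_zb=0$.

Fix $y$. Since $d+1-s_2\le s_1$, (S1) shows that $\{z:b(y,z)=t,\ \nabla_zb(y,z)=0\}$ is $\mathcal H^{s_1}$-null for almost every $t$. By (S2), the function $a(y,\cdot)$ maps the part of this set where $\nabla_za=0$ to a null set. Integration in $t$ and $y$ completes the proof. □

**PROPOSITION 4.2.** *Let $F$ be a maximum of finitely many functions in $\mathrm{Lip}^r(\Omega)$, and let $\theta$ be given by* (1.1). *For almost every $v\in\mathbb R^p$, each local minimizer of $F$ on $\{h=v\}$ is a local minimizer of $F+\alpha|h-v|^\theta$ for some $\alpha$.*

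*Proof.* Suppose first that $s_1\ge d$. If $d\ge2$, almost every $v$ is a regular value of $h$, by (S1). If $d=1$, then $p=n$. In that case Rademacher's theorem and the area formula show that, for almost every $v$, the map $h$ has an invertible derivative at every point of $h^{-1}(v)$. In both cases

$$\operatorname{dist}(x|h^{-1}(v))\le K|h(x)-v|$$

near each point of $h^{-1}(v)$. The assertion follows because $F$ is locally Lipschitz.

Now let $s_1<d$, and put $s:=\theta d\in[1,d]$. By Lemma 4.1, after discarding a null set of $v$, every feasible point lies in one of countably many charts in which, up to the order of the components,

$$h(y,z)=(y,b(y,z)),\qquad y\in\mathbb R^{p-1},\quad z\in\mathbb R^d.$$

We take the domains to be products of open balls. The charts are of class $\mathrm{Lip}^d$ in case (i) and $\mathrm{Lip}^{s_1}$ in case (ii). For $p=1$ no change of variables is needed. In each case $b$ is locally Lipschitz and $F$ is a maximum of $\mathrm{Lip}^s$ functions of $(y,z)$.

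Fix a chart and a value $y$. Let $t$ lie outside the null set that Proposition 3.1 provides for $F(y,\cdot)$ and $b(y,\cdot)$. Let $(y,\bar z)$ be a local minimizer of $F$ on $\{h=(y,t)\}$. For $(y',z)$ near $(y,\bar z)$ put $\delta:=|h(y',z)-(y,t)|$. If $L$ is a local Lipschitz constant for $F$ and $b$, then $|b(y,z)-t|\le(1+L)\delta$, and so

$$F(y',z)\ge F(y,z)-L\delta\ge F(y,\bar z)-\alpha(1+L)^\theta\delta^\theta-L\delta.$$

Since $\delta\le\delta^\theta$ for $\delta\le1$, the value $(y,t)$ is not exceptional in this chart. By Fubini's theorem the exceptional set of each chart is null. □

*Proof of* (c)$\Rightarrow$(b). It suffices to treat $\omega(t)=t^\theta$. If $m=p$, this is Proposition 4.2. Otherwise write $g=(h,g_0)$ and $u=(v,w)$, separating the equations from the inequalities. We move the inequalities into the objective by the monotonicity argument underlying Clarke's result.

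For a closed ball $B$ with rational center and radius, put

$$V_B(v,w):=\inf\{f(x):x\in B,\ h(x)=v,\ g_0(x)\le w\}\in\mathbb R\cup\{+\infty\}.$$

This function is lower semicontinuous. It is nonincreasing in the direction $(0,e)$, where $e:=(1,\dots,1)$. Consider the Borel set on which $V_B$ is finite and

$$\inf_{k\ge0}2^k\big[V_B(v,w+2^{-k}e)-V_B(v,w)\big]=-\infty.$$

Monotone functions are differentiable almost everywhere, so this set meets each line in the direction $(0,e)$ in a null set. Hence it is null. Let $\mathcal N$ be the union of these sets over all $B$.

Let $(v,w)\notin\mathcal N$, and let $\bar x$ be a local solution. Choose $B$ with $\bar x\in\operatorname{int}B$ and $f(\bar x)=V_B(v,w)$. By monotonicity there is a positive integer $\nu$ with

$$V_B(v,w+\tau e)\ge f(\bar x)-\nu\tau\qquad(0\le\tau\le1).$$

Put $\tau_w(x):=\max\{0,\max_i(g_0(x)-w)_i\}$. Since $g_0(x)\le w+\tau_w(x)e$, the point $\bar x$ is a local minimizer of $F_{w,\nu}:=f+\nu\tau_w$ on $\{h=v\}$.

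Each $F_{w,\nu}$ is a maximum of finitely many $\mathrm{Lip}^r$ functions. For fixed $w$, the conclusion of Proposition 4.2 holds for all $\nu$ at once outside a null set of $v$. Both $\tau_w(x)$ and $|h(x)-v|$ are at most $\operatorname{dist}(g(x)|C+u)$, and $\theta\le1$. Hence the exceptional values outside $\mathcal N$ form a set whose section at every $w$ is null. Fubini's theorem completes the proof. □

## 5. Condition (c) is necessary.

In all the examples the inequality functions vanish identically and their right-hand sides are positive. Each equation that is not mentioned has the form $y_i=u_i$ in an additional variable $y_i$, which we hold at that value.

First let $g_i(x)=x_i$ for $i\le p$, and let $f(x)=x_1$. Every feasible point is a solution, and exactness requires $\alpha\omega(t)\ge t$ for small $t$. This proves the necessity of (c) when $\theta=1$, because in that case $s_1+s_2\ge d+1$ holds automatically.

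The other cases use a map of the kind introduced by Whitney [15] and Kaufman [11]. We add spare cubes to their construction.

*A smoothness criterion.* Let $\varphi_k$ be smooth functions on $\mathbb R^N$ whose gradients have pairwise disjoint supports. Suppose that, for a bounded sequence of scales $\rho_k>0$,

$$|D^i\varphi_k|\le K\rho_k^{\,s-i}\qquad(1\le i\le\kappa+1).\tag{5.1}$$

If $\sum\varphi_k$ converges uniformly, then its sum belongs to $\mathrm{Lip}^s$.

For $s=1$ this is clear, since the partial sums have uniformly bounded gradients. For $s>1$ their derivatives of orders $1,\dots,\kappa$ are uniformly bounded. At most two terms contribute to the difference of the $\kappa$th derivatives at $x$ and $y$, and each contributes at most a constant times

$$\min\{\rho_k^\beta,\ \rho_k^{\beta-1}|x-y|\}\le|x-y|^\beta.$$

The Arzelà–Ascoli theorem gives the claim.

*The cubes.* Let $(\gamma_l)_{l\ge1}$ be summable, with $\gamma_l\ge l^{-2}$. Put

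$$\lambda_l:=2^{-l}\gamma_l,\qquad L_l:=5\cdot2^{-l-1}\sum_{k>l}\gamma_k,\qquad\text{so that}\quad L_{l-1}=2L_l+5\lambda_l.$$

Start with $Q_\emptyset:=[0,L_0]^N$. Divide each edge of a cube of side $L_{l-1}$ into consecutive closed intervals of lengths

$$\lambda_l,\ \lambda_l,\ \lambda_l,\ L_l,\ \lambda_l,\ L_l,\ \lambda_l.$$

The $2^N$ products of intervals in the fourth and sixth positions are the *children* of the cube. The product of the intervals in the second position is its *spare cube*.

Label the cubes of generation $l$ as $Q_a$, where $a$ is a binary word of length $Nl$ extending the word $a^-$ of the parent. Let $D_a$ be the spare cube of $Q_a$. It has side $\lambda_{l+1}$. Let $T_a$ be a similarity taking $D_a$ onto $Q_\emptyset$. Infinite words $a$ correspond bijectively to the points $x_a$ of a Cantor set $\mathcal K$. The spare cubes are pairwise disjoint and do not meet $\mathcal K$.

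For $Q_a$ of generation $l\ge1$, choose a smooth $\psi_a:\mathbb R^N\to[0,1]$ that equals $1$ on $Q_a$, vanishes at distance more than $\lambda_l/3$ from $Q_a$, and satisfies $|D^i\psi_a|\le K_i\lambda_l^{-i}$. The supports of the gradients $\nabla\psi_a$ are pairwise disjoint and miss all spare cubes.

*The map.* Let $j\in\{1,2\}$, and let $\nu_1,\dots,\nu_j>0$ have sum $N$. Partition the positive integers into sets $M_1,\dots,M_j$ with $\#(M_1\cap[1,k])=\lfloor k\nu_1/N\rfloor$ for all $k$. Then

$$n_i(l):=\#(M_i\cap[1,Nl])\ge\nu_il-1.$$

For a word $a$, define $z(a)\in[0,1]^j$ by taking the letters in the positions $M_i$ as the binary digits of the $i$th coordinate. Finite words are padded with zeros. Put $\Delta_l:=\operatorname{diag}(2^{-n_i(l)})$. If $a$ has length $Nl$ and $a'$ extends $a$, then

$$z(a')\in z(a)+\Delta_l[0,1]^j.\tag{5.2}$$

Define

$$G_k:=\sum_{l=1}^k\ \sum_{|a|=Nl}\big(z(a)-z(a^-)\big)\psi_a,\qquad G:=\lim_{k\to\infty}G_k.$$

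The convergence is uniform by (5.2). For $1\le s<\nu_i$, the bound $\lambda_l\ge l^{-2}2^{-l}$ gives

$$2^{-n_i(l-1)}\le K\lambda_l^s.\tag{5.3}$$

By (5.1), the $i$th component of $G$ therefore lies in $\mathrm{Lip}^s$ for all such $s$. All these maps are supported in the interior of $Q_\emptyset$. Telescoping shows that

$$G(x_a)=z(a),\qquad G=z(a)\text{ on }D_a,\qquad G_k=z(a)\text{ on }Q_a\text{ if }|a|=Nk.$$

If $x$ lies in $Q_a$ but in none of its children, then $G(x)$ lies on the segment from $z(a)$ to $z(a')$ for some child $a'$. Hence $G(\mathbb R^N\setminus\mathcal K)$ is contained in countably many segments. Likewise each $G_k(\mathbb R^N)$ is contained in finitely many segments of $[0,1]^j$.

**PROPOSITION 5.1.** *Let $1\le s<d$, and let $\omega$ be a gauge with $\liminf_{t\downarrow0}\omega(t)/t^{s/d}=0$. There are functions $\varphi\in\mathrm{Lip}^s(\mathbb R^d)$ and $G\in\bigcap_{1\le s'<d}\mathrm{Lip}^{s'}(\mathbb R^d)$ with the following property. For almost every $v\in[0,1]$, some global minimizer of $\varphi$ on $\{G=v\}$ is not a local minimizer of $\varphi+\alpha\omega(|G-v|)$ for any $\alpha$.*

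*Proof.* Since $\omega$ is nondecreasing, $\liminf_l2^{sl}\omega(2^{-dl})=0$. Choose $l_1<l_2<\cdots$ with

$$2^{sl_k}\omega(2^{-dl_k})\le4^{-ks}.$$

Let $\gamma_l:=l^{-2}+2^{-k}$ if $l=l_k+1$, and $\gamma_l:=l^{-2}$ otherwise. Construct $G$ with $N=d$ and $j=1$.

Let $\chi$ be a smooth function supported in $\operatorname{int}Q_\emptyset$ and equal to $1$ at its center. Put

$$\varphi:=-\sum_{l\ge0}\ \sum_{|a|=dl}\lambda_{l+1}^s\,\chi\circ T_a.$$

Then $\varphi\in\mathrm{Lip}^s$ by (5.1).

Let $v\in[0,1]$ not be a dyadic rational. Since $G$ takes dyadic values on the spare cubes, $\varphi=0$ on $\{G=v\}$. The point $\bar x\in\mathcal K$ with $G(\bar x)=v$ is therefore a global minimizer.

Let $y_k$ be the center of the spare cube of the cube of generation $l_k$ containing $\bar x$. Then $y_k\to\bar x$, and

$$\varphi(y_k)\le-2^{-s}\,2^{-ks}\,2^{-sl_k},\qquad\omega(|G(y_k)-v|)\le\omega(2^{-dl_k})\le4^{-ks}\,2^{-sl_k}.$$

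For each $\alpha$, the penalized value at $y_k$ is eventually negative. □

*Remark.* The center of the spare cube belonging to the generation-$l$ cube around $\bar x$ has residual at most $2^{-dl}$. Its distance from $\{G=v\}$ is at least $(l+1)^{-2}2^{-l-2}$. Thus no local error bound $\operatorname{dist}(x|G^{-1}(v))\le K|G(x)-v|^\tau$ with $\tau>1/d$ holds at $\bar x$. Nevertheless, by Proposition 3.1, the linear penalty for this same constraint is exact for almost every $v$ whenever the objective lies in $\mathrm{Lip}^d$.

**PROPOSITION 5.2.** *Let $s_1+s_2<d+1$, and let $\omega$ be any gauge. There is a map $H:\mathbb R^{d+1}\to\mathbb R^2$ with $H_i\in\mathrm{Lip}^{s_i}$ and the following property. For almost every $v\in[0,1]^2$, the set $H^{-1}(v)$ is a single point, and this point is not a local minimizer of $x_1+\alpha\omega(|H(x)-v|)$ for any $\alpha$.*

*Proof.* Construct $G$ with $N=d+1$, $j=2$, $\gamma_l=l^{-2}$, and $\nu_i>s_i$. For each $l\ge0$ choose $k_l$ with

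$$\omega(2\|\Delta_{k_l}\|)\le\frac{\lambda_{l+1}}{l+1},$$

and put

$$H:=G+\sum_{l\ge0}\ \sum_{|a|=Nl}\Delta_l\,(G_{k_l}\circ T_a).$$

A bump of generation $k$ in the copy placed on $D_a$ has scale $\lambda_{l+1}\lambda_k/L_0$. Its amplitude in the $i$th component is at most $2^{-n_i(l)}2^{-n_i(k-1)}$, which is $O((\lambda_{l+1}\lambda_k)^{s_i})$ by (5.3). The gradients of all the bumps have disjoint supports, and the series converges uniformly. Hence $H_i\in\mathrm{Lip}^{s_i}$.

We have $H=G$ on $\mathcal K$, and $H(\mathbb R^N\setminus\mathcal K)$ is contained in countably many segments. Almost every $v\in[0,1]^2$ avoids these segments and has no dyadic coordinate. For such a $v$, the set $H^{-1}(v)$ consists of one point $\bar x\in\mathcal K$.

Let $Q_a$ be the cube of generation $l$ containing $\bar x$. By (5.2), $v=z(a)+\Delta_l\xi$ with $\xi\in[0,1]^2$, and $G_{k_l}$ takes a value on $Q_\emptyset$ within $2\|\Delta_{k_l}\|$ of $\xi$. Hence some $y^l\in D_a$ satisfies $|H(y^l)-v|\le2\|\Delta_{k_l}\|$. The position of the spare cube gives $y^l_1\le\bar x_1-\lambda_{l+1}$. Therefore

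$$y^l_1+\alpha\,\omega(|H(y^l)-v|)\le\bar x_1-\lambda_{l+1}\Big(1-\frac{\alpha}{l+1}\Big)<\bar x_1$$

for large $l$, while $y^l\to\bar x$. □

*Completion of the proof of Theorem 1.1.* Suppose that (c) fails. If $s_1+s_2<d+1$, then $p\ge2$, and we use Proposition 5.2 with $f=x_1$ and $(g_1,g_2)=H$.

Otherwise $\liminf_{t\downarrow0}\omega(t)/t^\theta=0$. The case $\theta=1$ was settled at the start of this section, so let $\theta<1$. Then $s_1<d$. Take $\varphi$ and $G$ from Proposition 5.1 with $s=\theta d$.

If $s=r$, put $f=\varphi$ and $g_1=G$. If $s\ne r$, then (1.1) shows that $s=s_1$ and $s_2<d$. In the variables $(x,t)\in\mathbb R^d\times\mathbb R$, put

$$f(x,t):=t,\qquad g_1(x,t):=\varphi(x)-t,\qquad g_2(x,t):=G(x).$$

On the graph $t=\varphi(x)-u_1$, the penalized objective equals $\varphi(x)-u_1+\alpha\omega(|G(x)-u_2|)$. Exactness therefore fails at a global solution for every $u_1$ and almost every $u_2\in[0,1]$.

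In each case, adding the remaining equations $y_i=u_i$ brings the number of variables to $n$. The data are of the prescribed type, and exactness fails on a set of $u$ of positive measure. □

## 6. The value function and more general constraint sets.

The genericity statements of Clarke and Burke concern the value function $V(u):=\inf\{f(x):g(x)\in C+u\}$. Under a compactness hypothesis our result takes the same form.

**COROLLARY 6.1.** *Let the data be of type $(r;s_1,\dots,s_p)$ with $s_1+s_2\ge d+1$, and let $f$ have compact sublevel sets. For almost every $u$ with $V(u)<\infty$ there is an $\alpha$ such that*

$$V(u')\ge V(u)-\alpha|u'-u|^\theta\qquad\text{for all }u'\in\mathbb R^m.$$

*Proof.* Let $u$ be nonexceptional with $V(u)<\infty$. If the assertion fails, there are points $x_k$ with

$$f(x_k)+k\operatorname{dist}(g(x_k)|C+u)^\theta<V(u).$$

They lie in a compact sublevel set of $f$, and any cluster point solves $\mathcal P_u$. This contradicts exactness at that point. □

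Sufficiency also extends to other sets $C$, including semidefinite cones and complementarity sets. We make no claim of sharpness for an individual set of this kind.

**COROLLARY 6.2.** *Let $C\subset\mathbb R^m$ be nonempty, closed, and subanalytic, and suppose that $d:=n+\dim C-m+1\ge1$. If $f,g\in\mathrm{Lip}^s$ with $s\ge(d+1)/2$, then for almost every $u$ the gauge $t^{\min\{1,s/d\}}$ is exact at every local solution of $\mathcal P_u$.*

*Proof.* Put $\theta:=\min\{1,s/d\}$. By Hironaka's uniformization theorem [1, Thm. 0.1], we have $C=\pi(M)$, where $\pi$ is a proper analytic map on an analytic manifold $M$ of dimension $\dim C$. Apply Proposition 4.2, in countably many charts of $\mathbb R^n\times M$, to the objective $f(x)$ and the $m$ equations $g(x)-\pi(y)=u$. Let $u$ avoid the resulting null set.

Suppose that exactness fails at a local solution $\bar x$ of $\mathcal P_u$. Then there are $x_k\to\bar x$ and $y_k\in M$ with

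$$f(x_k)+k\,|g(x_k)-\pi(y_k)-u|^\theta<f(\bar x).$$

It follows that $\pi(y_k)\to g(\bar x)-u$. By properness, a subsequence of $(y_k)$ converges to some $\bar y$. The pair $(\bar x,\bar y)$ is a local solution of the problem on $\mathbb R^n\times M$, and the last display contradicts Proposition 4.2. □
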